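# Bounds with Constant Relative Error for Quadratic Assignment Problems with Hamming and Manhattan Distance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mittelmann and Peng gave a compact semidefinite programming (SDP) bound for quadratic assignment problems (QAPs) whose distance matrix is the Hamming matrix of a hypercube with $n=2^d$ vertices. We add one family of linear inequalities to their model. We prove that, for every symmetric flow matrix, the resulting bound misses the optimum by at most an absolute constant times the range of the objective. Neither their bound nor the doubly nonnegative bound with regional triangle inequalities has this property: on explicit instances they miss by $\Omega(d/\log d)$ and $\Omega(\sqrt d/\log d)$ times the range. The new family is exponentially large, but a randomized polynomial-time algorithm selects a sufficient subfamily with high probability. For two-dimensional grids with a side of length at least 6, we show that the original model already has such a guarantee. The constant for the hypercube is not made explicit.

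**Key words.** Quadratic Assignment Problem (QAP), Semidefinite Programming (SDP), Hamming Distance, Lower Bound, Subgaussian Comparison.

## 1 Introduction

For symmetric $A,B\in\mathbb R^{n\times n}$, the quadratic assignment problem is

$$f_{\min}=\min_{X\in\Pi}f(X),\qquad f(X)=\operatorname{Tr}(AXBX^T),\tag{1}$$

where $\Pi$ is the set of permutation matrices. We write $f_{\max}$ and $\bar f$ for the maximum and the mean of $f$ over $\Pi$. Two choices of $B$ have received particular attention. The Hamming matrix of the $d$-dimensional hypercube models index assignment for noisy channels, and the Manhattan matrix of a rectangular grid models facility layout.

Exact methods for (1) depend on lower bounds, and the SDP bounds are of two kinds. The first kind uses $O(n^2)$ variables. Mittelmann and Peng [19] showed that $\alpha E-XBX^T\succeq0$ for both classes, where $E$ is the all-ones matrix and $\alpha$ is explicit. They proved that for the Hamming class the resulting bound $\mu_{MP}$ is at least the bound $\mu_{MSDR3}$ of Ding and Wolkowicz [11]. The splitting was later extended to spherical Euclidean distance matrices [1] and to general matrices [21].

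The second kind uses a matrix of order $n^2$. The standard example is the doubly nonnegative (DNN) bound [26], whose size can be reduced by symmetry for the hypercube [17]. Brixius [8] recently strengthened it by regional triangle inequalities, obtaining the bound DNN$^+$.

A dominance theorem such as that of [19] does not say how far a bound is from the optimum. For nonnegative flows on grids, spreading metrics give a multiplicative guarantee of $O(\log n)$ [13, 22]. Here we allow arbitrary flows and, following Nesterov [20], measure a lower bound $\mu$ by its *relative error*

$$\frac{f_{\min}-\mu}{f_{\max}-f_{\min}}.$$

Unlike $f_{\min}/\mu$, this quantity does not change when a constant is added to all flows. To our knowledge, no polynomial-time bound for the Hamming class was known to have bounded relative error.

Our main result, Theorem 3.1, provides such a bound. It uses the variables of [19] and satisfies

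$$\mu_{MSDR3}\le\mu_{MP}\le\mu\le f_{\min},\qquad f_{\min}-\mu\le C\,(f_{\max}-f_{\min})$$

for all $d\ge3$ and all symmetric $A$, with an absolute constant $C$. In contrast, the relative errors of $\mu_{MP}$, DNN and DNN$^+$ are unbounded as $d$ grows.

The added constraints say that a large set of codewords has average distance close to $d/2$. This fact is Chang's inequality [9, 16]. What we prove is a converse: together with semidefiniteness, these inequalities determine the width of the underlying polytope in every direction, up to a constant. The proof combines truncated Gaussian rounding, as in [2, 10], with theorems of Talagrand [23] and of Bednorz and Latała [4]. A related general framework for quadratic maximization through approximate separation is developed in [5].

We then turn to computation. Because $d$ is only $\log_2n$, violated inequalities can be found by sorting polynomially many Gaussian vectors. This yields both the bound and an assignment with a matching guarantee in randomized polynomial time.

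Section 2 develops the required properties of the Hamming matrix. Section 3 presents the bounds for the two classes and the algorithm. Section 4 compares the new bound with the earlier ones, and Section 5 concludes.

## 2 Properties of the Hamming distance matrix

Except in Section 3.2, we assume that $d\ge3$, $n=2^d$, and $B=H$ is the Hamming matrix. We write $e$ for the all-ones vector, $e_S$ for the indicator vector of a set $S$, and $J=I-E/n$. The trace inner product is $\langle\cdot,\cdot\rangle$. The letter $C$ denotes absolute constants that may change from line to line.

Let $F\in\{\pm1\}^{n\times d}$ list all sign vectors as its rows. Then $H=\frac12(dE-FF^T)$, which is the splitting of [19]. With $Y(X)=XFF^TX^T$ we have

$$f(X)=f_0-\tfrac12\langle A,Y(X)\rangle,\qquad f_0=\tfrac d2\,e^TAe.$$

The mean of $Y(X)$ over $\Pi$ is $\bar Y=\frac d{n-1}(nI-E)$.

**Lemma 2.1** (Chang's inequality [9, 16]). *For $Y=Y(X)$ and every nonempty $S\subseteq\{1,\dots,n\}$,*

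$$e_S^TYe_S\le2|S|^2\ln(n/|S|).\tag{2}$$

*Proof.* Let $x_i$ be the rows of $XF$, and let $w$ be their mean over $S$. By Jensen's inequality,

$$\exp(\|w\|^2)\le\frac1{|S|}\sum_{i=1}^n\exp(w^Tx_i)=\frac n{|S|}\prod_k\cosh w_k\le\frac n{|S|}\exp(\|w\|^2/2).$$

The claim follows because $e_S^TYe_S=|S|^2\|w\|^2$. $\square$

Let $\mathcal L$ be the space of symmetric matrices with zero diagonal and zero row sums. If $\operatorname{diag}(Y)=de$ and $Ye=0$, then $Y-\bar Y\in\mathcal L$. Replacing $A$ by its orthogonal projection onto $\mathcal L$ therefore shifts the objective by the same constant at all such $Y$.

**Definition 2.2.** *Put $\Lambda(s)=1+\ln(n/s)$. A matrix $Y\succeq0$ is* admissible *if $y_{ii}\le d$ for all $i$ and $e_S^TYe_S\le2|S|^2\Lambda(|S|)$ for all $S\ne\emptyset$. For $A\in\mathcal L$ let*

$$\gamma(A)=\max_{X\in\Pi}\langle A,Y(X)\rangle,\qquad \kappa(A)=\max_{Y\text{ admissible}}\langle A,Y\rangle,\qquad \rho(A)=\frac dn\sum_{i,j}|a_{ij}|.$$

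For $A\in\mathcal L$ we have $\langle A,\bar Y\rangle=0$. Hence $\gamma(A)=2(\bar f-f_{\min})$ and $\gamma(-A)=2(f_{\max}-\bar f)$. Lemma 2.1 gives $0\le\gamma(A)\le\kappa(A)$, and our aim is an inequality in the other direction. The first step lets us absorb entrywise errors of order $d/n$.

**Lemma 2.3.** *For $A\in\mathcal L$ there is a random $X\in\Pi$ with $\mathbb E\langle A,Y(X)\rangle\ge\rho(A)/10$.*

*Proof.* Let $\sigma_{ij}=-\operatorname{sign}(a_{ij})$, with row sums $\sigma_i$ and total sum $\sigma$. Define $R\in\mathcal L$ by

$$r_{ij}=\sigma_{ij}-\frac{\sigma_i+\sigma_j}{n-2}+\frac{\sigma}{(n-1)(n-2)}\qquad(i\ne j).$$

Then $|r_{ij}|\le5$ and $\langle A,R\rangle=-\sum|a_{ij}|$.

Give the edge $ij$ of the complete graph the weight $(1+r_{ij}/10)/(n-1)$. Every vertex has weighted degree 1, and every cut with at least three vertices on each side has weight at least $\frac{3(n-3)}{2(n-1)}\ge1$. By Edmonds' theorem [12], nonnegative weights with unit degrees and odd cuts of weight at least 1 are a convex combination of perfect matchings. So the adjacency matrix $M$ of a perfect matching of minimum $A$-weight satisfies

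$$\langle A,M\rangle\le-\frac{\sum|a_{ij}|}{10(n-1)}.$$

Place each matched pair at two antipodal vertices of the cube, choosing the order within each pair independently and uniformly. Then $\mathbb E\,Y(X)=d(I-M)$, which proves the lemma. $\square$

Let $r=\lfloor d/2\rfloor$ and $N=2^r$. We call the first $r$ coordinates of a vertex of the cube its *label*, so each label occurs $n/N\ge\sqrt n$ times. Let $F_r\in\{\pm1\}^{N\times r}$ list the labels, and put

$$\mathcal M=\{PF_r:\ P\in\mathbb R^{n\times N},\ P\ge0,\ Pe=e,\ P^Te=(n/N)e\}.$$

**Lemma 2.4.** *There is $c_d\in[\frac16,\frac14]$, depending only on $d$, with the following property. For each $M\in\mathcal M$ there is a random $X\in\Pi$ such that*

$$\big|\mathbb E\langle A,Y(X)\rangle-c_d\langle A,MM^T\rangle\big|\le C\rho(A)\qquad\text{for all }A\in\mathcal L.$$

*Proof.* Write $M=PF_r$. Its rows satisfy $\sum_im_i=0$ and $\|m_i\|^2\le r$. We first construct random labels $t_1,\dots,t_n$, with each label used exactly $n/N$ times, such that

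$$\mathbb E\,t_i^Tt_j=\tfrac14m_i^Tm_j+O(d/n)\qquad(i\ne j).\tag{3}$$

Choose a uniformly random set $K$ of $n/2$ indices. Independently, draw a label $s_i$ from the $i$-th row of $P$ for every $i$. Let $\nu$ count the indices in $K$ that draw a given label $a$. Maclaurin's inequality gives

$$\mathbb E\,2^\nu=\mathbb E\prod_{i\in K}(1+p_{ia})\le(1+1/N)^{n/2}.$$

So the probability that some label is drawn more than $n/N$ times in $K$ is at most $N(0.83)^{n/N}\le C/n$. In that event use any labeling with the right multiplicities. Otherwise put $t_i=s_i$ for $i\in K$, and distribute the unused labels uniformly among the other indices.

Let $\sigma=\sum_{i\in K}s_i$. Outside the exceptional event the unused labels sum to $-\sigma$. The conditional mean of $t_i^Tt_j$, given $K$ and the $s_k$, is then

$$s_i^Ts_j\ \ (i,j\in K),\qquad-\frac2ns_i^T\sigma\ \ (i\in K,\ j\notin K),\qquad\frac{\|\sigma\|^2-rn/2}{(n/2)(n/2-1)}\ \ (i,j\notin K).$$

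These expressions always have absolute value at most $r$. Using them on the exceptional event as well thus costs only $O(d/n)$.

The first case has probability $\frac14+O(1/n)$ and mean $m_i^Tm_j$. In the second case, the mean of $s_i^T\sigma$ is $r-\frac12m_i^T(m_i+m_j)=O(r)$. In the third case, the mean of the numerator is a number in $[0,1]$ times

$$\|m_i+m_j\|^2-\sum_{k\ne i,j}\|m_k\|^2=O(rn).$$

This proves (3).

Next let $\beta=(d-r)/(n/N-1)$ and $\delta=\beta(N-1)/(rN)\le\frac13$. With probability $\delta$, rename the $N$ labels by a uniformly random permutation. Then, independently for each label, assign its indices uniformly to the vertices carrying that label. Let $\chi_{ij}$ be the indicator of $t_i=t_j$. For $i\neq j$,

$$\mathbb E[y_{ij}(X)\mid t]=(1-\delta)t_i^Tt_j+\delta\,\frac{rN\chi_{ij}-r}{N-1}-\beta\chi_{ij}=(1-\delta)t_i^Tt_j-\frac{\delta r}{N-1}.$$

The entries of $A$ sum to zero, so (3) proves the lemma with $c_d=(1-\delta)/4$. $\square$

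We now give a sufficient condition for membership in $\mathcal M$. For a finite set $\mathcal T\subset\mathbb R^p$, let $g(\mathcal T)$ and $b(\mathcal T)$ denote $\mathbb E\max_{t\in\mathcal T}t^T\zeta$ when $\zeta$ is standard Gaussian and when $\zeta$ is uniform on $\{\pm1\}^p$, respectively. We use two theorems, in which $L$ is an absolute constant.

* **Talagrand** [23] (see also [15]). If $\mathbb E\exp(w^T\zeta)\le\exp(\|w\|^2/2)$ for all $w$, then $\mathbb E\max_{t\in\mathcal T}t^T\zeta\le L\,g(\mathcal T)$.
* **Bednorz and Latała** [4, Theorem 1.1]. There are sets $\mathcal T_1,\mathcal T_2$, which may be taken finite, such that $\mathcal T\subseteq\mathcal T_1+\mathcal T_2$, $\max_{t\in\mathcal T_1}\|t\|_1\le L\,b(\mathcal T)$ and $g(\mathcal T_2)\le L\,b(\mathcal T)$.

The next lemma follows from these by the tensorization argument of Liu [18], as presented by van Handel [15]. Related convex-order statements appear in [27], and we do not claim the lemma as new.

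**Lemma 2.5.** *Let $Z\in\mathbb R^{n\times r}$ have entries in $[-1,1]$ and rows $z_i$. Suppose that $\frac1n\sum_i\exp(w^Tz_i)\le\exp(\|w\|^2/2)$ for all $w$. Then $Z/(L+L^2)\in\mathcal M$.*

*Proof.* Fix $W\in\mathbb R^{n\times r}$ with rows $w_i$. For a finitely supported law $\lambda$ on $[-1,1]^r$, let $\omega(\lambda)$ be the maximum of $\mathbb E\,w_i^T\zeta$ over all couplings of a uniform index $i$ with $\zeta\sim\lambda$. Let $\lambda_Z$ be the law of a random row of $Z$, and let $\lambda_0$ be uniform on $\{\pm1\}^r$. Then

$$\langle W,Z\rangle\le n\,\omega(\lambda_Z),\qquad\max_{M\in\mathcal M}\langle W,M\rangle=n\,\omega(\lambda_0).$$

Since $\mathcal M$ is compact and convex, it suffices to show that $\omega(\lambda_Z)\le(L+L^2)\,\omega(\lambda_0)$.

Let $q$ be a multiple of $n$. Let $\mathcal T\subset\mathbb R^{qr}$ consist of the vectors $(w_{i_1},\dots,w_{i_q})$ in which every index occurs $q/n$ times. Let $\zeta=(\zeta_1,\dots,\zeta_q)$ have independent blocks with law $\lambda$. By Birkhoff's theorem, $\frac1q\max_{t\in\mathcal T}t^T\zeta$ is the value of $\omega$ at the empirical law of the blocks. As $\omega$ is Lipschitz in total variation, the mean of this quantity tends to $\omega(\lambda)$ as $q\to\infty$.

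For $\lambda=\lambda_Z$, the vector $\zeta$ satisfies $\|\zeta\|_\infty\le1$ and the hypothesis of Talagrand's theorem. Hence

$$\mathbb E\max_{t\in\mathcal T}t^T\zeta\le\max_{t\in\mathcal T_1}\|t\|_1+L\,g(\mathcal T_2)\le(L+L^2)\,b(\mathcal T).$$

Divide by $q$ and let $q\to\infty$. $\square$

The inequalities (2) enter through the following lemma. They make a random projection concentrate strongly enough to control all directions in $\mathbb R^r$ at once. For $\tau\ge1$ let $h(x)=\max(-\tau,\min(\tau,x))$, applied entrywise to vectors and matrices.

**Lemma 2.6.** *Let $U\in\mathbb R^{n\times n}$ have unit rows $u_i$ such that*

$$\Big\|\sum_{i\in S}u_i\Big\|^2\le\frac4d|S|^2\Lambda(|S|)\qquad\text{for all }S\ne\emptyset.\tag{4}$$

*Let $G\in\mathbb R^{n\times r}$ have independent standard normal entries, and put $Z=h(UG)$. Then $JZ/(C_1\tau)\in\mathcal M$ with probability at least $1-n^{-2}$, where $C_1$ is an absolute constant.*

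*Proof.* On $\mathbb R^n$ consider the norm

$$\|v\|_\psi=\inf\Big\{t>0:\ \frac1n\sum_i\exp(v_i^2/t^2)\le2\Big\}.$$

It is monotone in the $|v_i|$ and satisfies $\|Jv\|_\psi\le2\|v\|_\psi$. If $e^Tv=0$, then $\frac1n\sum_i\exp(v_i)\le\exp(C\|v\|_\psi^2)$; see [25, Section 2.5].

Let $v=Ux$ with $x\neq0$, and put $\sigma=2\|x\|/\sqrt d$. By (4), the $j$-th largest entries of $v$ and of $-v$ are at most $\sigma\sqrt{\Lambda(j)}$. Therefore

$$\frac1n\sum_i\Big(\exp\frac{v_i^2}{9\sigma^2}-1\Big)\le\frac2n\sum_{j=1}^n\Big(\exp\frac{\Lambda(j)}9-1\Big)\le2\Big(\frac98\exp\frac19-1\Big)<1.$$

This shows that $\|Ux\|_\psi\le6\|x\|/\sqrt d$.

Fix a unit vector $w\in\mathbb R^r$ and put $\phi(G)=\|h(UG)w\|_\psi$. For matrices $G,G'$ with columns $g_k,g_k'$,

$$|\phi(G)-\phi(G')|\le\sum_k|w_k|\,\|U(g_k-g_k')\|_\psi\le\frac6{\sqrt d}\|G-G'\|_F.$$

Each entry of $Zw$ has the form $\sum_kw_kh(\xi_k)$ with independent standard normal $\xi_k$. Since $h$ is odd and $|h(x)|\le|x|$, its even moments are at most those of a standard normal variable. Thus $\mathbb E\exp((Zw)_i^2/4)\le\sqrt2$. Markov's inequality, applied to $\frac1n\sum_i\exp((Zw)_i^2/4)-1$, gives $\Pr(\phi>2)\le\sqrt2-1<\frac12$. Gaussian concentration about the median [6] now gives $\Pr(\phi>20)\le\exp(-4.5d)$.

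The unit sphere of $\mathbb R^r$ has a $\frac12$-net with at most $5^r$ points, and $5^r\exp(-4.5d)\le n^{-2}$. So with probability at least $1-n^{-2}$ we have $\|Zw\|_\psi\le40\|w\|$ for all $w$. In that event $\|JZw\|_\psi\le80\|w\|$, while the entries of $JZ$ are at most $2\tau$ in absolute value. Lemma 2.5 then applies to $JZ/(C\tau)$. $\square$

We can now round any admissible matrix. The key point is that the truncation error is itself a small multiple of an admissible matrix.

**Theorem 2.7.** *Let $A\in\mathcal L$, let $Y$ be admissible, and let $\tau\ge1$. There is a random $X_\tau\in\Pi$ such that $\gamma_\tau=\mathbb E\langle A,Y(X_\tau)\rangle$ is nonnegative and*

$$\langle A,Y\rangle\le C_0\tau^2\gamma_\tau+6\exp(-\tau^2/2)\,\kappa(-A),\tag{5}$$

*where $C_0\ge1$ is an absolute constant.*

*Proof.* Raise every diagonal entry of $Y$ to $d$. This leaves $\langle A,Y\rangle$ unchanged and increases $e_S^TYe_S$ by at most $d|S|$. The function $s\Lambda(s)$ increases on $[1,n]$ and $\Lambda(1)\ge d/2$, so $d|S|\le2|S|^2\Lambda(|S|)$. The new matrix is therefore $dUU^T$, where $U$ has unit rows and satisfies (4).

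Take $Z$ from Lemma 2.6. Put $M=JZ/(C_1\tau)$ if this matrix lies in $\mathcal M$, and $M=0\in\mathcal M$ otherwise. Apply Lemma 2.4 to $M$ and Lemma 2.3 to $A$, and let $X_\tau$ be the better of the two permutations. Then $\gamma_\tau\ge\rho(A)/10\geq 0$, and

$$\mathbb E\langle A,MM^T\rangle\le6\gamma_\tau+C\rho(A)\le C\gamma_\tau.$$

By the Cauchy–Schwarz inequality, the exceptional event of Lemma 2.6 contributes at most $\sqrt3\,r/n$ in absolute value to each entry of $\mathbb E\,ZZ^T$. Since $JAJ=A$, we obtain

$$\mathbb E\langle A,ZZ^T\rangle\le C_1^2\tau^2\,\mathbb E\langle A,MM^T\rangle+C\rho(A)\le C\tau^2\gamma_\tau.\tag{6}$$

Let $g$ be a standard Gaussian vector. Put $\tilde h(x)=x-h(x)$, $R=\mathbb E\,\tilde h(Ug)\tilde h(Ug)^T$ and $p=\Pr(|g_1|>\tau)$. Then $p\le\min(\frac13,\exp(-\tau^2/2))$. Gaussian integration by parts gives $\mathbb E[(u_i^Tg)\,\tilde h(u_j^Tg)]=p\,u_i^Tu_j$, and hence

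$$\mathbb E\,ZZ^T=r\big((1-2p)UU^T+R\big).\tag{7}$$

For $S\ne\emptyset$, the function $\sum_{i\in S}\tilde h(u_i^Tg)$ has mean zero. Its gradient is almost everywhere $\sum_{i\in S'}u_i$, where $S'=\{i\in S:|u_i^Tg|>\tau\}$. We apply the Gaussian Poincaré inequality $\operatorname{Var}\varphi\le\mathbb E\|\nabla\varphi\|^2$, then (4), then the monotonicity of $s\Lambda(s)$:

$$e_S^TRe_S\le\mathbb E\Big\|\sum_{i\in S'}u_i\Big\|^2\le\frac4d\,\mathbb E|S'|\cdot|S|\Lambda(|S|)=\frac{4p}d|S|^2\Lambda(|S|).$$

For $S=\{i\}$ the first inequality gives $r_{ii}\le p$. Thus $\frac d{2p}R$ is admissible, and $-d\langle A,R\rangle\le2p\,\kappa(-A)$. By (6) and (7),

$$(1-2p)\langle A,Y\rangle=\frac dr\,\mathbb E\langle A,ZZ^T\rangle-d\langle A,R\rangle\le C\tau^2\gamma_\tau+2p\,\kappa(-A).$$

Since $1-2p\ge\frac13$, this proves (5). $\square$

## 3 SDP bounds with constant relative error

This section has three parts. The first treats the Hamming class and the second the Manhattan class. The third shows how to compute the new bound and an assignment.

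### 3.1 QAPs with a Hamming distance matrix

After multiplying the variable by $n$, the simplified model of [19] reads

$$\begin{aligned}\mu_{MP}=\min\quad&f_0-\tfrac12\langle A,Y\rangle\\ \text{s.t.}\quad&\operatorname{diag}(Y)=de,\quad Ye=0,\\&y_{ij}\le d-2\quad(i\ne j),\qquad0\preceq Y\preceq nI.\end{aligned}\tag{8}$$

By Theorems 3.1 and 3.3 of [19], it has the same value as the full model of that paper, and $\mu_{MP}\ge\mu_{MSDR3}$. We define

$$\mu=\min\big\{f_0-\tfrac12\langle A,Y\rangle:\ Y\text{ is feasible for (8) and satisfies (2) for all }S\ne\emptyset\big\}.\tag{9}$$

**Theorem 3.1.** *There is an absolute constant $C$ such that, for every $d\ge3$ and every symmetric $A$,*

$$\mu_{MSDR3}\le\mu_{MP}\le\mu\le f_{\min}\qquad\text{and}\qquad f_{\min}-\mu\le C(f_{\max}-f_{\min}).\tag{10}$$

*More precisely, suppose that $f$ is not constant and put $\theta=(f_{\max}-f_{\min})/(\bar f-f_{\min})$. Then $1\le\theta\le10n+1$ and*

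$$\bar f-\mu\le C\ln(1+\theta)\,(\bar f-f_{\min}).\tag{11}$$

*Proof.* The chain of bounds follows from [19] and Lemma 2.1. For the rest we may assume $A\in\mathcal L$. If $A=0$, then $f$ is constant and $\mu=f_{\min}$. Otherwise Lemma 2.3 gives $\gamma(A)\ge\rho(A)/10>0$. Since $\gamma(-A)\le n\rho(A)$, we have

$$\theta=1+\frac{\gamma(-A)}{\gamma(A)}\le10n+1.$$

Apply (5) with $\tau=3$ to both $A$ and $-A$. Using $\gamma_\tau\le\gamma(\pm A)$ and maximizing over $Y$, we get

$$\kappa(\pm A)\le9C_0\gamma(\pm A)+\tfrac12\kappa(\mp A).$$

Adding the two inequalities gives

$$\kappa(A)+\kappa(-A)\le18C_0\big(\gamma(A)+\gamma(-A)\big)=18C_0\theta\,\gamma(A).$$

Now let $\tau$ be the least positive integer with $\tau^2\ge2\ln(216C_0\theta)$. For every admissible $Y$, inequality (5) becomes

$$\langle A,Y\rangle\le C\ln(1+\theta)\,\gamma_\tau+\tfrac12\gamma(A).\tag{12}$$

Every feasible point of (9) is admissible, and $\gamma_\tau\le\gamma(A)$. Hence

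$$2(\bar f-\mu)\le\kappa(A)\le C\ln(1+\theta)\gamma(A),$$

which is (11). The last inequality in (10) follows from $\ln(1+\theta)\le\theta$. $\square$

Flows that are positive semidefinite on $e^\perp$ include the channel matrix of a binary symmetric channel with error probability at most $\frac12$. For such flows, Theorem 3.1 gives a constant-factor estimate.

**Corollary 3.2.** *If $JAJ\succeq0$, then $f_0-f_{\min}\le f_0-\mu\le C(f_0-f_{\min})$.*

*Proof.* We have $\langle A,Y(X)\rangle\ge0$ for all $X$, so $f_{\max}\le f_0$. Now use (10). $\square$

### 3.2 QAPs with a Manhattan distance matrix

For a two-dimensional grid no further inequalities are needed. Let $B$ be the Manhattan matrix of a grid with $k$ rows and $l\le k$ columns. Put $n=kl$ and $\alpha=(k+l-2)/2$. Each feasible point of model (27) or (31) of [19] has objective value $\langle A,D\rangle$, where

$$\alpha E-D\succeq0,\qquad\operatorname{diag}(D)=0,\qquad De=XBe\tag{13}$$

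for some doubly stochastic $X$. As in [3], we use Grothendieck's inequality: if $Y\succeq0$ has diagonal $\alpha e$, then

$$|\langle A_0,Y\rangle|\le2\alpha\max_{x,y\in\{\pm1\}^n}x^TA_0y\qquad\text{for every matrix }A_0.$$

**Theorem 3.3.** *Let $k\ge6$ and let $A$ be symmetric. Every $D$ satisfying (13) obeys $f_{\min}-\langle A,D\rangle\le864\,(f_{\max}-f_{\min})$.*

*Proof.* Let $A_0$ be the projection of $A$ onto $\mathcal L$, and let $\nu=x^TA_0y$ be the maximum over sign vectors $x,y$. Write $X=\sum_P\lambda_PP$ as a convex combination of permutation matrices, and put $D'=\sum_P\lambda_PPBP^T$. By [19, Theorem 2.6], $D'$ satisfies (13) with the same $X$, so $D'-D\in\mathcal L$. Therefore

$$f_{\min}-\langle A,D\rangle\le\langle A_0,D'-D\rangle\le4\alpha\nu\le4k\nu.$$

It remains to prove $f_{\max}-f_{\min}\ge k\nu/216$.

Split the locations in the first $\lfloor k/3\rfloor$ rows into sets $R_1,R_2$, each of size at least $n/12$. For such a location $a$ in row $i$, let $a'$ be the location in row $k+1-i$ of the same column. If $a\in R_1$ and $b\in R_2$ lie in rows $i$ and $j$, then

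$$\beta_{ab}:=(e_a-e_{a'})^TB(e_b-e_{b'})=-2\big(k+1-2\max(i,j)\big)\le-2k/3.$$

Start from a uniformly random assignment. For $a\in R_1$, with facilities $u,u'$ at $a,a'$, put $\hat x_a=\frac12(x_u-x_{u'})(e_u-e_{u'})$. Define $\hat y_b$ for $b\in R_2$ in the same way from $y$.

Given signs $\sigma_1,\sigma_2$, reorder the pairs as follows. If $\hat x_a\ne0$, put at $a$ the facility of the pair whose $x$-value is $\sigma_1$. Treat $R_2$ likewise, using $y$ and $\sigma_2$. The resulting permutation matrix is

$$X_0+\frac{\sigma_1}2\sum_{a\in R_1}\hat x_a(e_a-e_{a'})^T+\frac{\sigma_2}2\sum_{b\in R_2}\hat y_b(e_b-e_{b'})^T,$$

where $X_0$ does not depend on the signs. The coefficient of $\sigma_1\sigma_2$ in its objective value is $\frac12\sum\beta_{ab}\hat x_a^TA\hat y_b$. This coefficient is at most $\frac12(f_{\max}-f_{\min})$ in absolute value.

The vectors $\hat x_a$ and $\hat y_b$ have zero sums and disjoint supports, so we may replace $A$ by $A_0$. For uniformly random distinct $u,u',v,v'$, symmetry gives

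$$\mathbb E\,\hat x_a^TA_0\hat y_b=\mathbb E\big[(A_0)_{uv}(x_u-x_{u'})(y_v-y_{v'})\big].$$

Average first over $u',v'$. Terms depending on only one of $u,v$ then drop out, because $A_0\in\mathcal L$. What remains is

$$\Big(1+\frac2{n-2}+\frac2{(n-2)(n-3)}\Big)\frac{\nu}{n(n-1)}=\frac\nu{n(n-3)}.$$

Thus $f_{\max}-f_{\min}\ge\frac{2k}3\cdot\frac{n^2}{144}\cdot\frac\nu{n^2}=k\nu/216$. $\square$

### 3.3 Selecting the inequalities and finding an assignment

We return to the hypercube. Model (9) has exponentially many constraints, and we now show that polynomially many suffice. The idea of gaining a factor $\sqrt{\log n}$ from polynomially many random directions was used in [7] to approximate diameters.

**Lemma 3.4.** *Let $Y$ be feasible for (8) and let $\eta>0$. Suppose that a set $S$ of size $s$ satisfies $e_S^TYe_S>2(1+\eta)^2s^2\ln(n/s)$. Draw a centered Gaussian vector with covariance $Y$. With probability at least $\frac14n^{-6/\eta^2}$, the positions of its $s$ largest entries form a set that violates (2).*

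*Proof.* Let $Y$ be the Gram matrix of $x_1,\dots,x_n$, and write the Gaussian vector as $(x_i^Tg)_i$. Let $\bar x_K$ be the mean of the $x_i$ over a set $K$. Since $Ye=0$, we have $s<n$, so $\lambda=\sqrt{2\ln(n/s)}$ is positive. The hypothesis says that $\|\bar x_S\|>(1+\eta)\lambda$.

Put $\Phi(g)=\max_{|K|=s}g^T\bar x_K$. For $t>0$, Jensen's inequality gives

$$\exp(t\,\mathbb E\Phi)\le\frac1s\sum_i\mathbb E\exp(t\,x_i^Tg)=\frac ns\exp(t^2d/2).$$

Taking $t=\lambda/\sqrt d$ gives $\mathbb E\Phi\le\lambda\sqrt d$. By Markov's inequality, the nonnegative variable $\Phi(g)-g^T\bar x_S$ is at most $2\lambda\sqrt d$ with probability at least $\frac12$.

Let $b$ be the vector of length $2\sqrt d/\eta$ in the direction of $\bar x_S$, and let $K$ be the set selected by $g+b$. Then $(g+b)^T\bar x_K\ge(g+b)^T\bar x_S$. On the event above it follows that

$$\|\bar x_K\|\ge\|\bar x_S\|-\frac{\Phi(g)-g^T\bar x_S}{\|b\|}>\lambda,$$

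so $K$ violates (2). Hence the set of successful vectors has measure at least $\frac12$ under the Gaussian law shifted by $b$. The density of this law with respect to the standard one has second moment $\exp(\|b\|^2)\le n^{6/\eta^2}$. The Cauchy–Schwarz inequality finishes the proof. $\square$

In the next theorem, time is measured in operations on real numbers, with exact random sampling. For a family $\mathcal S$ of sets, let $\mu_{\mathcal S}$ be the value of (9) when (2) is imposed only for $S\in\mathcal S$. Always $\mu_{MP}\le\mu_{\mathcal S}\le\mu$, so the validity of this bound does not depend on chance.

**Theorem 3.5.** *Let $d\ge3$, let $A$ be symmetric, and suppose that $f$ is not constant.*

*(i) For $0<\varepsilon\le1$, a randomized algorithm running in time $n^{O(1/\varepsilon^2)}$ finds a family $\mathcal S$ of $O(n^4\log(n/\varepsilon))$ sets such that, with probability at least $1-2^{-n}$,*

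$$\bar f-\mu_{\mathcal S}\le(1+\varepsilon)(\bar f-\mu).$$

*(ii) A randomized polynomial-time algorithm finds $\hat X\in\Pi$ such that, for an absolute constant $c>0$,*

$$\bar f-\mathbb Ef(\hat X)\ge\frac{c\,(\bar f-f_{\min})}{\ln(1+\theta)}\qquad\text{and}\qquad f_{\max}-\mathbb Ef(\hat X)\ge c\,(f_{\max}-f_{\min}).$$

*Proof.* (i) Assume $A\in\mathcal L$ and put $\eta=\varepsilon/14$. In the affine space $\bar Y+\mathcal L$, the feasible set of (8) lies in the ball of radius $2nd$ about $\bar Y$. By Lemma 2.3, the convex hull of the matrices $Y(X)$ contains the ball of radius $d/(10n)$ about $\bar Y$.

Maximize $\langle A,Y\rangle$ by the ellipsoid method [14] in this space. If the current center violates a constraint of (8), cut with that constraint. Otherwise apply Lemma 3.4 with $n^{O(1/\eta^2)}$ independent samples, testing all $s$. If a violated set is found, add it to $\mathcal S$ and cut with it. If none is found, *accept* the center and cut with the objective. Stop after $O(n^4\log(n/\eta))$ steps.

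Let $Y^*$ be optimal for the final family $\mathcal S$, and put $v^*=\langle A,Y^*\rangle$. Let $\mathcal B$ be the half of the inner ball on which $\langle A,\cdot\rangle\ge0$. If no accepted center had value at least $(1-\eta)v^*$, the set $(1-\eta)Y^*+\eta\mathcal B$ would lie in every ellipsoid. Its volume rules this out. So the best accepted center $\hat Y$ has value at least $(1-\eta)v^*$. By Lemma 3.4, with probability at least $1-2^{-n}$ every accepted center satisfies (2) up to the factor $(1+\eta)^2$.

Concavity of $s\ln(n/s)$ on $[1,n]$ gives $s\ln(n/s)\ge\frac{n-s}{n-1}\ln n$. For $|S|=s$ it follows that

$$e_S^T\bar Ye_S=\frac{ds(n-s)}{n-1}\le\frac34\cdot2s^2\ln(n/s).$$

Consequently $\tilde Y=\bar Y+(\hat Y-\bar Y)/(1+12\eta)$ is feasible for (9). Its value is at least $\frac{1-\eta}{1+12\eta}v^*\ge v^*/(1+\varepsilon)$, which proves (i).

(ii) Take $\varepsilon=\frac13$, so that $\langle A,\tilde Y\rangle\ge\frac34\gamma(A)$. For every integer $\tau$ from 1 to $C\sqrt d$, sample $X_\tau$ from $\tilde Y$ as in Theorem 2.7, and return the best permutation. Each sample needs a minimum-weight perfect matching and a linear program for $P$. The constraint matrix of this program has entries $0,\pm1$, so both tasks take polynomial time [12, 24].

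Since $\theta\le10n+1$, the value of $\tau$ used in (12) is among those tried. When $\tilde Y$ is feasible, (12) gives $\gamma_\tau\ge\gamma(A)/(C\ln(1+\theta))$. When it is not, the permutation of Lemma 2.3 still gives a nonnegative expected value. This proves the first inequality.

The second inequality follows from the first if $\theta\le2$. If $\theta>2$, it follows from $\mathbb Ef(\hat X)\le\bar f$ and $f_{\max}-\bar f\ge\frac12(f_{\max}-f_{\min})$. $\square$

## 4 Comparison with other bounds

We compare the bounds on an explicit family of instances. The DNN relaxation minimizes $\langle A\otimes H,V\rangle$ over matrices $V$ indexed by pairs of a facility and a location. The matrix $V$ is positive semidefinite and nonnegative, and its diagonal forms a doubly stochastic matrix. The entry $v_{ia,jb}$ is zero when exactly one of $i=j$ and $a=b$ holds, and

$$\sum_bv_{ia,jb}=\sum_jv_{ia,jb}=v_{ia,ia}.$$

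For a set $R$ of locations, put $p_i=\sum_{a\in R}v_{ia,ia}$ and $w_{ij}=\sum_{a,b\in R}v_{ia,jb}$. The regional triangle inequalities of [8] are, for distinct $i,j,k$,

$$w_{ij}+w_{ik}-w_{jk}\le p_i,\qquad p_i+p_j+p_k-w_{ij}-w_{ik}-w_{jk}\le1.\tag{14}$$

Let $\mu_{DNN^+}$ be the bound obtained by imposing (14) for *all* regions, and also with the roles of facilities and locations exchanged.

**Theorem 4.1.** *Let $d\ge6$, let $q$ be the power of two with $2d\le q<4d$, and put $m=n/q$. Let $A$ be block diagonal with $q$ all-ones blocks of order $m$. Then $f_{\min}<f_{\max}=f_0$, and*

$$f_0-\mu\le mn\ln(4d),\qquad f_0-\mu_{DNN^+}\ge\tfrac38mn\sqrt d,\qquad f_0-\mu_{MP}\ge\tfrac14mnd.$$

*Hence the relative errors of $\mu_{DNN^+}$ and $\mu_{MP}$ are at least $\frac{3\sqrt d}{8\ln(4d)}-1$ and $\frac d{4\ln(4d)}-1$, respectively.*

*Proof.* Note that $m\ge4$. The quantity $\langle A,Y(X)\rangle$ is nonnegative. It vanishes when each block occupies a union of antipodal pairs, and it is positive when the blocks occupy subcubes. So $f_{\min}<f_{\max}=f_0$. Summing (2) over the blocks gives $\langle A,Y\rangle\le2mn\ln q$, which is the estimate for $\mu$.

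For $\mu_{MP}$, take $Y=\frac12\bar Y+\frac d{2(q-1)}(qA-E)$. It has diagonal $de$ and zero row sums. Its eigenvalues lie in $[0,n]$, and its off-diagonal entries are at most $d/2\le d-2$. So it is feasible for (8), and $\langle A,Y\rangle\ge mnd/2$.

For $\mu_{DNN^+}$, let $W$ be the entrywise square of $E+FF^T/\sqrt d$. Then

$$W\succeq0,\qquad We=2ne,\qquad\langle W,FF^T\rangle=2n^2\sqrt d.$$

Its entries lie between 0 and the common diagonal value $w_0=(1+\sqrt d)^2\le2d\le q$. Put

$$\beta=\frac{m-1}{2n-w_0},\qquad Q=\beta W+(1-\beta w_0)I.$$

Since $\beta w_0\le\frac12$, the matrix $Q$ has unit diagonal and off-diagonal entries in $[0,\frac12]$. It also satisfies $Qe=me$ and $0\preceq Q\preceq mI$. Define

$$V=\frac1n\Big(I\otimes I+\frac{(A-I)\otimes(Q-I)}{m-1}+\frac{(E-A)\otimes(E-Q)}{n-m}\Big).$$

Nonnegativity and the linear constraints follow from $Ae=Qe=me$ and the unit diagonals of $A$ and $Q$.

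To check $V\succeq0$, split the first tensor factor into the span of $e$, the block-constant vectors orthogonal to $e$, and the kernel of $A$. On these subspaces, $nV$ acts on the second factor as

$$E,\qquad\frac n{n-m}\Big(Q-\frac mnE\Big),\qquad\frac{mI-Q}{m-1}.$$

All three matrices are positive semidefinite.

We next verify (14). Let $R$ be a set of locations with $p=|R|/n\in(0,1)$; the cases $p=0,1$ are trivial. Let $\lambda\in[0,m]$ be the Rayleigh quotient of $Q$ at $e_R-pe$. Then $p_i=p$, and for $i\ne j$,

$$w_{ij}=p^2+p(1-p)\big(a_{ij}c_1+(1-a_{ij})c_2\big),$$

where $c_1=\frac{\lambda-1}{m-1}\in[-\frac13,1]$ and $c_2=-\frac\lambda{n-m}\in[-\frac13,0]$.

The left side of the second inequality in (14) is thus at most $4p(1-p)\le1$. The first inequality reads $c_2+(c_1-c_2)t\le1$ with $t=a_{ij}+a_{ik}-a_{jk}\in[-1,1]$. It holds at $t=\pm1$, and hence throughout. For sets of facilities, exchange $A$ and $Q$. The same argument applies, because the off-diagonal entries of $Q$ lie in $[0,\frac12]$.

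Finally,

$$2(f_0-\mu_{DNN^+})\ge\langle A\otimes FF^T,V\rangle=\langle FF^T,Q\rangle\ge2\beta n^2\sqrt d\ge(m-1)n\sqrt d\ge\tfrac34mn\sqrt d.$$

The statements on relative errors follow from $f_{\max}-f_{\min}\le f_0-\mu$. $\square$

We do not claim that $\mu\ge\mu_{DNN^+}$ on every instance, but the two bounds can be combined. A feasible $V$ defines a matrix $Y$ by $y_{ij}=\sum_{a,b}v_{ia,jb}(FF^T)_{ab}$, and this matrix satisfies $Y\succeq0$, $\operatorname{diag}(Y)=de$ and $Ye=0$. The error estimates in Theorem 3.1 use only these properties and (2). Imposing (2) on $Y$ therefore gives a bound that is at least $\mu_{DNN^+}$ on every instance and has constant relative error.

## 5 Conclusions

We have strengthened the bound of Mittelmann and Peng for the Hamming QAP, without new variables, so that its relative error is bounded for all symmetric flows. The new bound can be approximated in randomized polynomial time, and it can be rounded to an assignment that in expectation gains a constant fraction of the range over the worst one. Its advantage over both the original bound and DNN$^+$ is unbounded. For two-dimensional grids with a side of length at least 6, the original model already has bounded relative error.

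Several questions remain. The constant in Theorem 3.1 depends on those of [4, 23] and is presumably large, so an elementary proof with a small constant would be valuable. The separation in Theorem 4.1 is asymptotic, and we have not tested the inequalities (2) numerically. It is also natural to ask for a bound whose relative error is bounded uniformly over grids of all dimensions and side lengths.
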